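\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}

\title{\bf\Large Combinatorial Multi-armed Bandits:\\
A Short Regret Proof for Arm Selection via Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret bound of Mukherjee, Ubaru, Murugesan, Shanmugam, and Tajer for Thompson sampling with a quantized group-testing oracle. The hard part of the existing analyses is to count the rounds in which the posterior sample makes every super-arm look poor. They do so by constructing a set of arms that would be played in full, and then estimating inverse Beta probabilities. We replace both steps with one supermartingale. It dominates the posterior odds of a bad sample, and it contracts as soon as a \emph{single} arm of the relevant set is played. The only outside result we use is Hoeffding's inequality. We recover the logarithmic term with its stated constant, and the horizon-independent term improves from order $\eps^{-2K-2}\log(1/\eps)$ to order $\eps^{-K-2}$, where $K$ is the super-arm size and $\eps$ is the accuracy parameter of the bound. Three conventions in the original formulation need correction, most notably the definition of a parameter in the number of tests. We show by example that the bound fails without these corrections.
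\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, a learner repeatedly chooses a \emph{super-arm} of at most $K$ out of $m$ base arms and observes each chosen arm. Combinatorial Thompson sampling (CTS)~\cite{WC} draws a vector of means from the posterior and asks an oracle for the best super-arm under that vector. The GT+QTS algorithm of Mukherjee et al.~\cite{M} implements the oracle by group testing (GT) on quantized rewards. The main theorem of~\cite{M} is an explicit regret bound whose leading term is of order $m\log(2K)\log T/\Dmin$.

\paragraph{Pessimistic rounds.} If the played super-arm looks nearly optimal under the sample, then its regret is at most roughly its estimation error, and playing it reduces that error. The difficulty lies in the \emph{pessimistic} rounds, in which no super-arm looks nearly optimal. The proof in~\cite{M} handles them by following~\cite{WC}. An iterative construction first finds a subset of the optimal super-arm that would be played in its entirety if its samples were accurate. A second lemma, imported from~\cite{WC}, bounds the waiting time for accurate samples through expectations of inverse Beta probabilities. That step is delicate. Perrault et al.~\cite{P20} found a gap in its conference version, concerning the dependence between play counts and observations. Their repair uses a union bound over the counts and raises the constant to order $\eps^{-4K-2}$.

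\paragraph{Contributions.} Our proof needs neither step. It rests on two observations.
\begin{enumerate}
\item Suppose that $x$ lies between the true mean of an arm and a wrong value $y$. Then the ratio of the posterior densities at $y$ and at $x$ shrinks in expectation at every play. An average of these ratios dominates the posterior odds of an inaccurate sample.
\item The product of these averages over a set of arms shrinks whenever \emph{any one} of the arms is played. We may therefore take the obvious set, namely the optimal arms whose samples are inaccurate.
\end{enumerate}
The expected number of pessimistic rounds is then bounded by a telescoping sum. The argument never conditions on play counts, and quantization requires no additional work in it. We also give a three-line proof of the posterior concentration inequality that takes the place of the one imported from~\cite{P20}, and we correct the guarantee for the oracle.

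\paragraph{Related works.} Comparing a bad sample with a good one through their posterior odds goes back to Agrawal and Goyal~\cite{AG}, who bound the expected odds using partial binomial sums. Komiyama et al.~\cite{KHN} treat multiple plays, and~\cite{WC,P20} treat general super-arms. Exponential dependence on $K$ is unavoidable for general CTS~\cite{WC,ZC}.

The closest analysis to ours is that of Wang and Chen~\cite{WC}. We retain their decomposition over subsets of the optimal super-arm and their count of inaccurate empirical means. Our bound on the logarithmic term is a condensed form of their charging argument, which builds on~\cite{DP,P20}. The GT decoder and its analysis by Hoeffding's inequality come from~\cite{Z,M}.

Likelihood-ratio supermartingales are classical in sequential testing. In Thompson sampling, Liu and Li~\cite{LL} use the fact that the inverse posterior mass of the true model is a martingale when the model class is countable. Jaiswal et al.~\cite{J} use stopped likelihood ratios for fractional posteriors. We are not aware of an earlier use of the strictly contracting average above, or of its product over arms.

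\section{Combinatorial Bandits}
\label{sec:model}

\paragraph{Setting.} Arm $i\in[m]$ produces ${\sf Bern}(\mu_i)$ observations, independently across arms and rounds. Let $1\le K<m$. The family $\mcI$ of super-arms consists of sets of size at most $K$ and includes all sets of size $K$. In round $t$ the learner plays $\mcS(t)\in\mcI$, observes its arms, and earns mean reward $r(\mcS(t);\bmu)$. The learner can evaluate $r(\mcS;\btheta)$ for any $\mcS\subseteq[m]$ and $\btheta\in[0,1]^m$.

Fix an optimal super-arm $\mcS^\star$ for $\bmu$, and set
\[
r^\star:=r(\mcS^\star;\bmu),\qquad \Delta(\mcS):=r^\star-r(\mcS;\bmu),\qquad
\mathfrak R(T):=\sum_{t=1}^T\E[\Delta(\mcS(t))].
\]
Let $\Dmin$ and $\Dmax$ be the smallest and largest positive gaps over $\mcI$. Let $\Delta_i$ be the smallest positive gap of a super-arm that contains $i$. If there is no such super-arm, arm $i$ is omitted from sums involving $\Delta_i$. Logarithms are natural.

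\paragraph{Assumptions.} We number the assumptions as in~\cite{M}. All comments on that paper refer to its arXiv version.

\begin{assumption}\label{as:local}
The value $r(\mcS;\btheta)$ depends on $\btheta$ only through $\btheta_\mcS:=(\theta_i)_{i\in\mcS}$.
\end{assumption}
\begin{assumption}[Lipschitz continuity]\label{as:lip}
There is $B\ge1$ such that $|r(\mcS;\btheta)-r(\mcS;\btheta')|\le B\|\btheta_\mcS-\btheta'_\mcS\|_1$ for all $\mcS\in\mcI$ and all $\btheta,\btheta'$.
\end{assumption}
\begin{assumption}[Monotonicity]\label{as:mono}
Adding arms to $\mcS$ does not decrease $r(\mcS;\btheta)$.
\end{assumption}
\begin{assumption}[Boundedness]\label{as:bdd}
The function $r$ takes values in $[0,M]$, with $M$ known.
\end{assumption}
\begin{assumption}\label{as:cdf}
The instance is drawn at random, and $\Dmin$ has a known distribution function $\mathbb F$.
\end{assumption}
\begin{assumption}[Separability]\label{as:sep}
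For almost every $\btheta$, some maximizer $\mcS^\star(\btheta)$ of $r(\cdot\,;\btheta)$ over $\mcI$ has size $K$ and satisfies
\[
r(\mcU\cup\{s\};\btheta)\ge r(\mcU\cup\{\tilde s\};\btheta)
\qquad\text{for all } s\in\mcS^\star(\btheta),\ \tilde s\notin\mcS^\star(\btheta),\ \mcU\subseteq[m]\setminus\{s,\tilde s\}.
\]
\end{assumption}

Two conventions have been made explicit here. First, we take $B\ge1$, which can always be arranged by enlarging $B$. The text of~\cite{M} normalizes $B$ only to exceed $1/2$, but the proof of its last regret lemma uses $B\ge1$. Second, \cite{M} assumes a strict inequality in Assumption~\ref{as:sep}. Together with monotonicity, that version implies ours wherever the maximizer is unique. A footnote in~\cite{M} allows a weaker reading when there are ties. Appendix~\ref{app:examples} shows that this reading permits linear regret, as does $B=1/2$. The optimum at $\bmu$ itself need not be unique.

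\section{Algorithm: GT + Quantized TS}

We recall the two components of the algorithm of~\cite{M}.

\subsection{TS-based Estimator}

Let $N_i(t)$ be the number of plays of arm $i$ before round $t$. Let $\bar\mu_i(t)$ be its empirical mean, taken to be $0$ if $N_i(t)=0$. Given the history $\mcF_t$ before round $t$, the samples $\theta_i(t)$ are drawn independently from the Beta posteriors of the uniform prior. Their densities are
\begin{equation}\label{eq:density}
f_{i,t}(x)\ \propto\ x^{N_i(t)\bar\mu_i(t)}(1-x)^{N_i(t)(1-\bar\mu_i(t))},\qquad 0<x<1 .
\end{equation}
We write $\P_t$ and $\E_t$ for conditioning on $\mcF_t$.

\subsection{GT-based Arm Selection}

\paragraph{Quantization.} Given a parameter $\Delta>0$, let $w:=\Delta/(2B)$. The quantizer $Q$ rounds a reward to the nearest of the levels $w,2w,\dots,(\lceil M/w\rceil-1)w,M$, with a fixed rule for ties. It is nondecreasing. Let $\mcT_Q(\btheta)$ be the set of maximizers of $Q(r(\cdot\,;\btheta))$ over $\mcI$.

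\paragraph{Group-testing oracle (GTO).} Fix $p\in(0,1)$. In round $t$ the oracle draws $\ell$ fresh pools $\mcU_1,\dots,\mcU_\ell\subseteq[m]$, putting each arm in each pool independently with probability $p$. It gives arm $i$ the grade
\[
\phi_i:=\sum_{j=1}^\ell\one\{i\in\mcU_j\}\,Q\big(r(\mcU_j;\btheta(t))\big).
\]
The learner plays the $K$ arms with the highest grades, breaking ties uniformly at random.

\section{Main Results: Efficiency and Regret}

\paragraph{Efficiency.} For $s\in\mcS^\star(\btheta(t))$ and $\tilde s\notin\mcS^\star(\btheta(t))$, define the \emph{margin}
\[
d(s,\tilde s):=\E_{\mcU}\Big[Q\big(r(\mcU\cup\{s\};\btheta(t))\big)-Q\big(r(\mcU\cup\{\tilde s\};\btheta(t))\big)\Big],
\]
where $\mcU$ is a random pool of the other $m-2$ arms. Margins are nonnegative by Assumption~\ref{as:sep}. We let $q(t)$ be any positive number such that
\begin{equation}\label{eq:q}
\text{every margin is either zero or at least } p\,w\,q(t).
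\end{equation}
Such a number always exists, because there are finitely many pairs.

This is the third correction. In~\cite{M}, $q(t)$ is the probability that a pool has a non-repeated score, and the analysis asserts that all margins are then at least $p\,w\,q(t)$. Whenever that assertion holds, the same $q(t)$ satisfies~\eqref{eq:q}. It does not hold in general, and with that definition the regret can be $\Omega(\sqrt T)$ (Appendix~\ref{app:examples}). Under~\eqref{eq:q}, the formula of~\cite{M} for the number of tests is valid.

\begin{lemma}\label{lem:tests}
Let $\delta\in(0,1]$, and suppose that
\[
\ell\ \ge\ \frac{8M^2B^2}{\Delta^2p^4(1-p)^2q^2(t)}\log\frac{K(m-K)}{\delta}.
\]
Then, given $\mcF_t$ and $\btheta(t)$, the GTO returns an element of $\mcT_Q(\btheta(t))$ with probability at least $1-\delta$.
\end{lemma}

As in the lemma of~\cite{M}, $q(t)$ is an input here. We do not claim that it is easy to estimate or bounded away from zero, and the regret bound does not depend on its size.

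\paragraph{Regret analysis.} Let $\mathbb F^{-1}(\gamma):=\inf\{x:\mathbb F(x)\ge\gamma\}$ for $\gamma>0$. For $\gamma=0$ we use the left endpoint of the support, which must then be positive for the algorithm to be defined. Apart from monotonicity, we need just one property of the quantizer.

\begin{lemma}\label{lem:quant}
Let $\Delta=\mathbb F^{-1}(\gamma)$. With probability at least $1-\gamma$ over the instance, all $a,b\in[0,M]$ satisfy
\begin{equation}\label{eq:quant}
b>\tfrac34\Dmin\ \text{ and }\ Q(a)\ge Q(b)\quad\Longrightarrow\quad a\ge b-\tfrac12\Dmin .
\end{equation}
\end{lemma}

\begin{theorem}[Achievable regret]\label{thm:main}
Suppose that Assumptions~\ref{as:local}--\ref{as:sep} hold. Run GT+QTS with $\Delta=\mathbb F^{-1}(\gamma)$, where $\gamma\in[0,1/2]$, and with $\delta=1/t^2$ in round $t$. With probability at least $1-\gamma$ over the instance, for every $T\ge1$ and every
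\[
0<\eps<\frac{\Dmin}{4B(K^2+2)},
\]
we have
\begin{equation}\label{eq:main}
\mathfrak R(T)\le\sum_{i\in[m]}\frac{(2\log K+6)B^2\log(2^mT)}{\Delta_i-\frac{\Dmin}2-(K^2+2)B\eps}
+\left(\frac8{\eps^2}\Big(\frac4\eps+1\Big)^K+\frac{\pi^2}6+m\Big(\frac{K^2}{\eps^2}+1\Big)\right)\Dmax .
\end{equation}
If some $\eps>1/2$ is admissible, then in fact $\mathfrak R(T)\le\frac{\pi^2}6\Dmax$.
\end{theorem}

Theorem~1 of~\cite{M} asserts the same inequality with probability $1-2\gamma$, with $\log(2^m|\mcI|T)$ in place of $\log(2^mT)$, and with
\[
13\alpha\,\frac8{\eps^2}\Big(\frac4{\eps^2}+1\Big)^K\log\frac K{\eps^2}
\qquad\text{in place of}\qquad
\frac8{\eps^2}\Big(\frac4\eps+1\Big)^K,
\]
where $\alpha$ is an unspecified constant. For $\eps\le1/2$, Theorem~\ref{thm:main} implies that bound with $\alpha=1/13$. For $\eps>1/2$ the $\alpha$-term is not needed at all. (For $\eps>\sqrt K$ that term is negative as printed, and we read it as zero.)

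The proof uses the oracle only through the conclusion of Lemma~\ref{lem:tests}. It therefore covers any oracle that returns an exact or a quantized maximizer with conditional probability at least $1-1/t^2$, including an oracle with the guarantee claimed in~\cite{M}. With $Q$ the identity, it also proves~\eqref{eq:main} for exact-oracle CTS on an arbitrary family of super-arms of size at most $K$, without separability.

\begin{proof}[Proof overview]
We split the rounds into three kinds. In the first, the oracle fails or an estimate is atypical, which happens a bounded number of times in expectation. In the second, the played super-arm looks nearly optimal. Its gap can then be charged to its rarely played arms, and this gives the logarithmic term. The remaining rounds are pessimistic. In such a round, let $\mcZ$ be the set of arms of $\mcS^\star$ whose samples are inaccurate. Had those samples been accurate, $\mcS^\star$ would have beaten every super-arm that avoids $\mcZ$, so some arm of $\mcZ$ would have been played. The probability of such a round is therefore at most a constant times the expected decrease of a nonnegative potential. The full proof is in Appendix~\ref{app:main}.
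\end{proof}

\subsection*{Conclusions}

The regret bound for GT+QTS follows from a contracting potential for the pessimistic rounds and a charging argument for the others. The potential removes both the construction of a fully played subset and the estimates of inverse Beta probabilities, and it yields a smaller constant. We leave open which reward functions admit a $q(t)$ large enough for the GTO to use only $O(\log m)$ tests.

\appendix

\section{Proof of Lemma~\ref{lem:tests}}

Since $\btheta(t)$ has a conditional density, Assumption~\ref{as:sep} applies to it almost surely. Consider a pair $(s,\tilde s)$ with positive margin. The difference $\phi_s-\phi_{\tilde s}$ is a sum of $\ell$ independent variables in $[-M,M]$, each with mean $p(1-p)\,d(s,\tilde s)\ge p^2(1-p)\,w\,q(t)$. Hoeffding's inequality~\cite{H} states that a sum of $n$ independent variables, each confined to an interval of length $L$, falls $nx$ or more below its mean with probability at most $e^{-2nx^2/L^2}$. Hence
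\[
\P\big(\phi_s\le\phi_{\tilde s}\mid\mcF_t,\btheta(t)\big)\le\exp\Big(-\frac{\ell\,p^4(1-p)^2w^2q^2(t)}{2M^2}\Big)\le\frac{\delta}{K(m-K)} .
\]
So with probability at least $1-\delta$, every pair with positive margin has $\phi_s>\phi_{\tilde s}$.

On this event, match the arms $s\in\mcS^\star(\btheta(t))\setminus\mcS(t)$ with the arms $\tilde s\in\mcS(t)\setminus\mcS^\star(\btheta(t))$. Each matched pair has $\phi_s\le\phi_{\tilde s}$, so its margin is zero. The margin is an average of nonnegative terms with positive weights, so replacing $s$ by $\tilde s$ never changes a quantized reward. Making these replacements one at a time turns $\mcS^\star(\btheta(t))\in\mcT_Q(\btheta(t))$ into $\mcS(t)$. \qed

\section{Proof of Lemma~\ref{lem:quant}}

By the definition of the quantile, $\P(\Dmin<\Delta)\le\gamma$. Outside this event, $2w\le\Dmin\le M$, so $w$ and $2w$ are levels. If $b>\frac34\Dmin\ge\frac32w$ and $Q(a)\ge Q(b)$, then $Q(a)\ge2w$. Thus $a$ and $b$ both lie in $[w,M]$, where rounding moves a point by at most $w/2$. It follows that $a\ge Q(a)-w/2\ge Q(b)-w/2\ge b-w\ge b-\Dmin/2$. \qed

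\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix an instance for which~\eqref{eq:quant} holds, and note that $r^\star\ge\Dmin$. Let $\mathcal M(t)$ be the event that $t=1$ or $\mcS(t)\notin\mcT_Q(\btheta(t))$. Lemma~\ref{lem:tests} gives $\sum_t\P(\mathcal M(t))\le\pi^2/6$.

Suppose first that $\eps>1/2$. Then $\Dmin>2B(K^2+2)>4BK$, while changing $\btheta$ moves the reward of a super-arm by at most $BK$. Outside $\mathcal M(t)$, apply~\eqref{eq:quant} with $a=r(\mcS(t);\btheta(t))$ and $b=r^\star-BK$. This gives $\Delta(\mcS(t))\le2BK+\Dmin/2<\Dmin$, so $\mcS(t)$ is optimal. Hence $\mathfrak R(T)\le\frac{\pi^2}6\Dmax$.

From now on, let $\eps\le1/2$. Set $\Lambda:=\log(2^mT)$ and $v:=Q(r^\star-BK\eps/2)$, and define the events
\begin{enumerate}
\item $\mathcal B(t):=\{\text{some } i\in\mcS(t)\text{ has } N_i(t)=0\text{ or }|\bar\mu_i(t)-\mu_i|>\eps/K\}$;
\item $\mathcal C(t):=\big\{\sum_{i\in[m]}N_i(t)(\theta_i(t)-\bar\mu_i(t))^2>\frac23\Lambda\big\}$;
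\item $\mathcal P(t):=\{Q(r(\mcS;\btheta(t)))<v\text{ for all }\mcS\in\mcI\}$, the pessimistic event.
\end{enumerate}
Call a round \emph{regular} if none of $\mathcal M(t),\mathcal B(t),\mathcal C(t),\mathcal P(t)$ occurs. Then
\[
\mathfrak R(T)\le\Dmax\underbrace{\sum_{t=1}^T\P\big(\mathcal M(t)\cup\mathcal B(t)\cup\mathcal C(t)\big)}_{A_1}
+\underbrace{\E\sum_{t\le T\text{ regular}}\Delta(\mcS(t))}_{A_2}
+\Dmax\underbrace{\sum_{t=2}^T\P(\mathcal P(t))}_{A_3}.
\]

\paragraph{Upper-bounding $A_1$:} Arm $i$ is played at most once with each value of $N_i(t)$. Hoeffding's inequality for its first $n$ observations therefore gives
\[
\sum_t\P(\mathcal B(t))\le m\Big(1+\sum_{n\ge1}2e^{-2n\eps^2/K^2}\Big)\le m\Big(1+\frac{K^2}{\eps^2}\Big).
\]

For $\mathcal C(t)$, fix an arm and a round and drop their indices. By~\eqref{eq:density}, $-(\log f)'(x)=N(x-\bar\mu)/(x(1-x))$. Integrate from $z=(y+\bar\mu)/2$ to $y$ and use $x(1-x)\le1/4$ to get $\log f(z)-\log f(y)\ge\frac32N(y-\bar\mu)^2$. Hence
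\[
\E_t\,e^{\frac32N(\theta-\bar\mu)^2}\le\int_0^1f\Big(\frac{y+\bar\mu}2\Big)\,dy\le2 .
\]
By independence of the samples and Markov's inequality, $\P_t(\mathcal C(t))\le2^me^{-\Lambda}=1/T$. Altogether,
\begin{equation}\label{eq:A1}
A_1\le\frac{\pi^2}6+m\Big(1+\frac{K^2}{\eps^2}\Big)+1 .
\end{equation}

\paragraph{Upper-bounding $A_2$:} Consider a regular round in which $\mcS=\mcS(t)$ has gap $D=\Delta(\mcS)>0$, and drop the index $t$. Put
\[
g:=D-\tfrac12\Dmin-(K^2+2)B\eps,\qquad g_i:=\Delta_i-\tfrac12\Dmin-(K^2+2)B\eps .
\]
Both are positive by the choice of $\eps$.

Since $\mathcal M$ and $\mathcal P$ fail, $Q(r(\mcS;\btheta))\ge v$. Also $BK\eps/2<\Dmin/4$, so~\eqref{eq:quant} gives $r(\mcS;\btheta)\ge r^\star-BK\eps/2-\Dmin/2$. Since $\mathcal B$ fails, $\|\bar{\bmu}_\mcS-\bmu_\mcS\|_1\le\eps$. Assumption~\ref{as:lip} now yields
\[
B\|\btheta_\mcS-\bar{\bmu}_\mcS\|_1\ \ge\ D-\frac{\Dmin}2-\frac{(K+2)B\eps}2\ \ge\ \frac12\Big(\frac D2+g\Big)\ \ge\ \sqrt{\frac{Dg}2}.
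\]
Since $\mathcal C$ fails, the Cauchy--Schwarz inequality bounds the square of the left side by $\frac23B^2\Lambda\sum_{i\in\mcS}1/N_i$. With $c:=2B^2\Lambda$ and $u_i:=N_iDg/c$, this says that
\[
\sum_{i\in\mcS}\frac1{u_i}\ge\frac32 .
\]

Define the charge $\psi(u):=\min\{u^{-1/2},u^{-1}\}\,\one\{u\le2K\}$. Then $\sum_{i\in\mcS}\psi(u_i)\ge1$. This is clear if some $u_i\le1$, and otherwise it follows by summing $\psi(u_i)\ge1/u_i-1/(2K)$.

For $i\in\mcS$, let $u_i':=N_i\Delta_ig_i/c$. From $\Delta_i\le D$ we get $u_i'\le u_i$ and $g_i/g\le\Delta_i/D$. As $\sqrt u\,\psi(u)$ is nonincreasing,
\[
\psi(u_i)\le\sqrt{u_i'/u_i}\;\psi(u_i')\le\frac{\Delta_i}D\,\psi(u_i'),
\qquad\text{and so}\qquad
D\le\sum_{i\in\mcS}\Delta_i\,\psi\Big(\frac{N_i\Delta_ig_i}c\Big).
\]
Arm $i$ is charged at most once for each value $N_i\ge1$. The function $\psi$ is nonincreasing and $\int_0^\infty\psi=2+\log(2K)$. Therefore
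\begin{equation}\label{eq:A2}
A_2\le\sum_i\Delta_i\sum_{n\ge1}\psi\Big(\frac{n\Delta_ig_i}c\Big)\le\sum_i\frac{c\,(2+\log(2K))}{g_i}\le\sum_i\frac{(2\log K+6)B^2\Lambda}{g_i}.
\end{equation}

\paragraph{Upper-bounding $A_3$:} Call the sample of arm $i$ \emph{near} if $|\theta_i(t)-\mu_i|\le\eps/2$, and \emph{far} otherwise. Let $F_i:=\{y\in(0,1):|y-\mu_i|>\eps/2\}$. For $y\in F_i$, let $J_i(y)$ be the interval of points $x$ between $\mu_i$ and $y$ with $\eps/8\le|x-\mu_i|\le3\eps/8$. It has length $\eps/4$ and lies in $(0,1)$. Define the potentials
\[
W_i(t):=\frac{16}{\eps^2}\int_{F_i}\int_{J_i(y)}\frac{f_{i,t}(y)}{f_{i,t}(x)}\,dx\,dy,
\qquad W_\mcZ(t):=\prod_{i\in\mcZ}W_i(t).
\]
The prior is uniform, so $W_i(1)\le4/\eps$.

\begin{lemma}\label{lem:potential}
For every arm $i$, every set $\mcZ\subseteq[m]$, and every $t$,
\begin{align}
\P_t(\theta_i(t)\text{ is far})&\le W_i(t)\,\P_t(\theta_i(t)\text{ is near}),\label{eq:odds}\\
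W_\mcZ(t)-\E_tW_\mcZ(t+1)&\ge\frac{3\eps^2}{16}\,W_\mcZ(t)\,\P_t(\mcS(t)\cap\mcZ\ne\emptyset).\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
Write $f=f_{i,t}$. For $y\in F_i$, the Cauchy--Schwarz inequality gives
\[
\frac{\eps^2}{16}\le\int_{J_i(y)}f\cdot\int_{J_i(y)}\frac1f\le\P_t(\theta_i(t)\text{ is near})\int_{J_i(y)}\frac1f .
\]
Multiplying by $f(y)$ and integrating over $F_i$ proves~\eqref{eq:odds}.

A play of arm $i$ multiplies $f(y)/f(x)$ by $y/x$ with probability $\mu_i$, and by $(1-y)/(1-x)$ otherwise. For $x\in J_i(y)$, the mean of this factor is
\[
\mu_i\frac yx+(1-\mu_i)\frac{1-y}{1-x}=1-\frac{(x-\mu_i)(y-x)}{x(1-x)}\le1-\frac{3\eps^2}{16}.
\]
Indeed, $x(1-x)\le1/4$, and $u=|x-\mu_i|\in[\eps/8,3\eps/8]$ satisfies $(x-\mu_i)(y-x)\ge u(\eps/2-u)\ge3\eps^2/64$. Given $\mcF_t$ and $\mcS(t)$, the played arms are observed independently and the other $W_i$ do not change. Thus
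\[
\E[W_\mcZ(t+1)\mid\mcF_t,\mcS(t)]\le\Big(1-\frac{3\eps^2}{16}\Big)^{|\mcS(t)\cap\mcZ|}W_\mcZ(t),
\]
which implies~\eqref{eq:drift}.
\end{proof}

Fix $t\ge2$ and $\mcZ\subseteq\mcS^\star$. Let $\mathcal D_\mcZ(t)$ be the event that all samples in $\mcS^\star\setminus\mcZ$ are near and that $Q(r(\mcS;\btheta(t)))<v$ for every $\mcS\in\mcI$ disjoint from $\mcZ$. By Assumption~\ref{as:local}, this event depends only on the samples outside $\mcZ$.

Suppose that $\mathcal D_\mcZ(t)$ holds and that all samples in $\mcZ$ are near. Then $r(\mcS^\star;\btheta(t))\ge r^\star-BK\eps/2$, so $Q(r(\mcS^\star;\btheta(t)))\ge v$. Hence every element of $\mcT_Q(\btheta(t))$ meets $\mcZ$, and the oracle returns such an element with conditional probability at least $1-1/t^2\ge3/4$. Using independence of the samples with~\eqref{eq:odds}, then this observation, and then~\eqref{eq:drift}, we obtain
\begin{align*}
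\P_t\big(\mathcal D_\mcZ(t),\text{ all samples in }\mcZ\text{ far}\big)
&\le W_\mcZ(t)\,\P_t\big(\mathcal D_\mcZ(t),\text{ all samples in }\mcZ\text{ near}\big)\\
&\le\frac43\,W_\mcZ(t)\,\P_t(\mcS(t)\cap\mcZ\ne\emptyset)\\
&\le\frac{64}{9\eps^2}\big(W_\mcZ(t)-\E_tW_\mcZ(t+1)\big).
\end{align*}
On $\mathcal P(t)$, the event on the left occurs with $\mcZ$ equal to the set of arms of $\mcS^\star$ whose samples are far. Take expectations and sum over $t$ and $\mcZ$. The sum over $t$ telescopes, and $\E W_\mcZ(2)\le W_\mcZ(1)\le(4/\eps)^{|\mcZ|}$. Therefore
\begin{equation}\label{eq:A3}
A_3\le\frac{64}{9\eps^2}\sum_{\mcZ\subseteq\mcS^\star}\Big(\frac4\eps\Big)^{|\mcZ|}\le\frac{64}{9\eps^2}\Big(\frac4\eps+1\Big)^K .
\end{equation}

Finally, $1\le8/(9\eps^2)$, so the last term of~\eqref{eq:A1} is absorbed by raising $64/9$ to $8$ in~\eqref{eq:A3}. Combining \eqref{eq:A1}, \eqref{eq:A2}, and \eqref{eq:A3} proves~\eqref{eq:main}. \qed

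\section{Why the Three Corrections Are Needed}
\label{app:examples}

These examples are not used in the proof. In each of them $r$ does not depend on $\btheta$, so every $B>0$ is a Lipschitz constant, and $\Delta=\Dmin$ is deterministic.

\paragraph{The parameter $q(t)$.} Take $m=6$, $K=5$, $B=1$, $\mcS^\star=\{1,\dots,5\}$, and
\[
r(\mcS)=\one\{\mcS\supseteq\mcS^\star\}+|\mcS\cap\mcS^\star|/10 .
\]
This reward is monotone and strictly separable, with $M=1.5$ and $w=0.55$. The empty pool is the only pool of its size, so it is non-repeated in the sense of~\cite{M}. The parameter defined there is thus at least $(1-p)^6$. For $p\le0.1$, it prescribes $\ell\le Cp^{-4}\log(5t^2)$ tests, where $C$ is an absolute constant.

If $p$ is a small enough constant, then all pools have at most four arms with probability at least $(1-6p^5)^\ell\ge(5t^2)^{-1/4}$. On this event every score equals $w$ and the grades are exchangeable. The output is then suboptimal with conditional probability $5/6$, so $\mathfrak R(T)=\Omega(\sqrt T)$.

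\paragraph{Persistent ties.} The footnote in~\cite{M} requires separability only between the union of the optimal super-arms and its complement. Take $m=4$, $K=2$, $B=1$, $M=2$, and
\[
r(\mcS)=\one\big\{\mcS\supseteq\{1,2\}\text{ or }\mcS\supseteq\{3,4\}\big\}+\one\big\{\mcS\supsetneq\{1,3\}\big\}.
\]
The optimal super-arms $\{1,2\}$ and $\{3,4\}$ cover all arms, so the requirement is vacuous. The quantized score equals $1/2$, plus half of the first indicator, plus the second indicator. The first indicator contributes equally to all expected grades, and the second strictly favors arms $1$ and $3$. As $\ell\to\infty$, the oracle returns $\{1,3\}$, which has reward $0$, with probability tending to one. The regret is linear.

\paragraph{Small $B$.} Take $m=2$, $K=1$, $r(\mcS)=\one\{1\in\mcS\}$, $M=1$, and $B=1/2$. Then $w=1$ and the quantizer has a single level. The oracle's choice is uniform, and the regret is $T/2$.

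\begin{thebibliography}{99}

\bibitem{AG} S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013. arXiv:1209.3353.

\bibitem{DP} R.~Degenne and V.~Perchet. Combinatorial semi-bandit with known covariance. In \emph{NIPS}, 2016.

\bibitem{H} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{J} P.~Jaiswal, D.~Pati, A.~Bhattacharya, and B.~K.~Mallick. Generalized regret analysis of Thompson sampling using fractional posteriors. arXiv:2309.06349.

\bibitem{KHN} J.~Komiyama, J.~Honda, and H.~Nakagawa. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. In \emph{ICML}, 2015. arXiv:1506.00779.

\bibitem{LL} C.-Y.~Liu and L.~Li. On the prior sensitivity of Thompson sampling. In \emph{ALT}, 2016. arXiv:1506.03378.

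\bibitem{M} A.~Mukherjee, S.~Ubaru, K.~Murugesan, K.~Shanmugam, and A.~Tajer. Combinatorial multi-armed bandits: Arm selection via group testing. arXiv:2410.10679, 2024. Also in \emph{Transactions on Machine Learning Research}, 2025.

\bibitem{P20} P.~Perrault, E.~Boursier, V.~Perchet, and M.~Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. In \emph{NeurIPS}, 2020. arXiv:2006.06613.

\bibitem{WC} S.~Wang and W.~Chen. Thompson sampling for combinatorial semi-bandits. In \emph{ICML}, 2018. Extended version: arXiv:1803.04623.

\bibitem{ZC} R.~Zhang and R.~Combes. On the suboptimality of Thompson sampling in high dimensions. In \emph{NeurIPS}, 2021. arXiv:2102.05502.

\bibitem{Z} Y.~Zhou et al. Parallel feature selection inspired by group testing. In \emph{NIPS}, 2014.

\end{thebibliography}

\end{document}
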